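# Compressibility of the core tensors of the hierarchical singular value decomposition for functions of mixed Sobolev smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how many core entries of the hierarchical singular value decomposition are needed to approximate a function from the unit ball of $H^p_{\rm mix}(\Omega^d)$, $\Omega\subset\mathbb R^n$, with an $L^2$-error of order $\varepsilon$. The number $d$ is fixed, the leaves are expanded in an orthonormal basis which characterizes $H^p(\Omega)$, and all counts hold up to logarithmic factors. With $s=p/n$, the known bound for full cores on a binary tree is $\varepsilon^{-3/(2s)}$. We prove that all but $\varepsilon^{-1/s-2/(4s+1)}$ entries can be set to zero and that, in the worst case, no selection of entries does better. We then construct a rotation of singular functions with nearly equal singular values after which $\varepsilon^{-1/s}$ entries suffice. The resulting approximation has both the quasi-optimal ranks of the given function and the storage cost of a sparse grid. We also obtain the sharp exponents for every other dimension tree, including the tensor train and Tucker formats.

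*2020 Mathematics Subject Classification.* 41A46, 41A63, 15A69.

*Key words and phrases.* Hierarchical tensor decomposition, sparse core tensors, hyperbolic cross, cost complexity.

## 1. Introduction

Tensor formats represent a function of many variables by a tree of small arrays, the core tensors. We study their storage cost for functions from the space $H^p_{\rm mix}(\Omega^d)=H^p(\Omega)\otimes\dots\otimes H^p(\Omega)$, where $\Omega\subset\mathbb R^n$. Errors are measured in $L^2$, we abbreviate $s:=p/n$, and the word *essentially* indicates that logarithmic factors are ignored.

The hierarchical format was introduced in [10], see also [9]. Its standard construction is the hierarchical singular value decomposition [7], which finds quasi-optimal ranks for each individual function. Under mixed smoothness, the accuracy $\varepsilon$ is reached with ranks which are essentially bounded by $R=\varepsilon^{-1/(2s)}$, see [8, 13]. On a binary tree, the cores thus have essentially at most $R^3=\varepsilon^{-3/(2s)}$ entries. Schneider and Uschmajew [12] obtained this count for periodic functions, and it was extended in [3]. Gajendran, Harbrecht and von Rickenbach [6], whose article is our starting point, derive the cost $dR^3$ on general product domains. (We use the rank which follows from their estimate (2.9); its exponent is inverted in their Section 5.2.) A sparse grid, on the other hand, needs essentially only $R^2=\varepsilon^{-1/s}$ coefficients.

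Since the singular functions are tailored to the given function, one might expect that most of the $R^3$ entries are negligible, and that discarding them closes this gap. We therefore ask: *how many core entries of the hierarchical singular value decomposition have to be kept?* We count the coefficients of the leaves among the core entries, using an orthonormal basis which characterizes $H^p(\Omega)$. The answer has three parts.

1. The cores, weighted by the singular values, decay with the product of their indices. They can therefore be restricted to hyperbolic crosses which do not depend on the function (Theorem 5.2).
2. The resulting exponent is larger than that of sparse grids, and it is sharp. It cannot be improved by any other choice of the entries to be set to zero, even if the choice depends on the function (Theorem 5.3).
3. The gap disappears if singular functions whose singular values differ by at most a factor $\theta>1$ are suitably rotated. One QR decomposition per group of singular values suffices, and the error bound for the rank truncation grows only by the factor $\theta$ (Theorem 5.6).

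The following table lists the exponents $\gamma$ in the essential storage cost $\varepsilon^{-\gamma}$. The last two columns are proven here, and both are sharp.

| format | full cores | compressed, singular bases | compressed, rotated bases |
|---|---|---|---|
| binary tree | $\frac1s+\frac1{2s}$ | $\frac1s+\frac2{4s+1}$ | $\frac1s$ |
| tensor train, $d\ge3$ | $\frac2s$ | $\frac1s+\frac4{4s+1}$ | $\frac1s$ |
| Tucker, $d\ge3$ | $\frac d{2s}$ | $\frac1s+\frac{2(d-2)}{4s+1}$ | $\frac1s$ |

Sparse cores have been studied before. Ali and Nouy [1] obtain near-optimal rates for mixed smoothness by encoding spline expansions as sparse tensor networks, compare also [9, Section 7.6]. The ranks are then dictated by the encoded expansion. Closest to our third result is the work of Trunschke, Nouy and Eigel [14]. They round a sparse tensor train to minimal rank in a way which preserves the weighted sparsity of one distinguished core, while the other cores lose their sparsity. In our construction, all cores are sparse at once.

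Thresholding the Tucker core in the singular bases is used successfully in data compression [4], and rotating this core to create small entries is an old idea in data analysis [11]. For $d=2$, it is remarked after [8, Corollary 4.3] that compressing the singular functions moves the cost towards that of sparse grids. We are not aware of earlier sharp rates for any of these procedures. We do not treat isotropic smoothness, where the cost of full cores already matches the order of the Kolmogorov widths [3].

Section 2 collects notation and basic estimates. Section 3 defines the compressed decomposition, whose error is analyzed in Section 4. The three main results are proven in Section 5, and Section 6 concludes. Appendix A shows that one function can realize the lower bound for all small accuracies, up to logarithms.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ which depends only on $d$, $s$ and $\theta$, and we use $\gtrsim$ and $\sim$ accordingly. We set $\ell(x):=1+\log x$ for $x\ge1$. The letter $c$ denotes an exponent which depends only on $d$ and $s$ and may change from line to line.

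## 2. Preliminaries

### 2.1. Dimension trees

Let $d\ge2$ and $D=\{1,\dots,d\}$. A *dimension tree* $\mathcal T$ is a family of nonempty subsets of $D$, any two of which are nested or disjoint. We require that it contains the root $D$ and at least one further vertex. Note that $\#\mathcal T\le2d-1$. The children of $t\in\mathcal T$ are the maximal vertices strictly contained in $t$. We write $t^c=D\setminus t$, and $t^\circ$ for the set of elements of $t$ which lie in no child.

The *bond branches* of $t$ are its children and, if $t\ne D$, the set $t^c$. Their number is $b_t$. If $t^\circ\neq\emptyset$, then $t^\circ$ is the *spatial branch* of $t$. The branches of $t$ partition $D$ into at least two sets. We define

$$
\kappa_t:=\begin{cases}b_t,&t^\circ\ne\emptyset,\\ b_t-2,&t^\circ=\emptyset,\end{cases}
\qquad\qquad
\gamma_t:=\frac1s+\frac{2\kappa_t}{4s+1}.\tag{2.1}
$$

For a binary tree with leaves $\{1\},\dots,\{d\}$, as in [6], we have $\kappa_t=1$ for all $t\neq D$. The tensor train format has the vertices $\{1,\dots,j\}$, with $\kappa_t=2$ for $1<j<d$ and $\kappa_t=1$ at both ends. The Tucker format consists of the root, with $\kappa_D=d-2$, and the singletons, with $\kappa_t=1$. The value $\kappa_t=0$ occurs only for a root which is the union of two children.

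### 2.2. Sobolev spaces

All functions are real-valued, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. Let $p>0$. We fix an orthonormal basis $\{e_i\}_{i\ge1}$ of $L^2(\Omega)$ for which $\|v\|^2_{H^p(\Omega)}$ is equivalent to $\sum_i i^{2s}(v,e_i)^2$. On a bounded smooth domain, the singular basis of the embedding $H^p(\Omega)\hookrightarrow L^2(\Omega)$ has this property, because the singular values of the embedding are of order $i^{-p/n}$, see [5]. Other examples are the trigonometric system on the torus and sufficiently regular orthonormal wavelets on the cube. We equip $H^p_{\rm mix}(\Omega^d)$ with the equivalent norm

$$
\|f\|_{\rm mix}^2:=\sum_{\boldsymbol i\in\mathbb N^d}(i_1\cdots i_d)^{2s}\,(f,e_{i_1}\otimes\dots\otimes e_{i_d})^2 .
$$

For $u\subset D$, let $X_u$ be the $L^2$-space in the variables $x_j$, $j\in u$, with $X_\emptyset=\mathbb R$. Operators on $X_u$ act on $X_D$ as the identity in the remaining variables. For $u\ne\emptyset$, we enumerate the product basis of $X_u$ as $e_u(1),e_u(2),\dots$ such that the index products $w_u(1),w_u(2),\dots$ are nondecreasing. For real $N>0$, let $\Pi_u(N)$ be the orthogonal projection onto $\operatorname{span}\{e_u(i):i<N\}$. Its rank is at most $N$.

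**Lemma 2.1.** *Let $u_1,\dots,u_r\subset D$ be nonempty and disjoint, let $N_1,\dots,N_r>0$, and set $N=\prod_k\max\{1,N_k\}$. Then*

$$
\Big\|\prod_{k=1}^r\big(I-\Pi_{u_k}(N_k)\big)f\Big\|\lesssim N^{-s}\ell(N)^c\,\|f\|_{\rm mix}.
$$

*Proof.* At most $x\,\ell(x)^{d-1}$ multi-indices in $\mathbb N^u$ have a product which is at most $x$. Since $w_u(i)\le i$, it follows that $w_u(i)\ge i/\ell(i)^{d-1}$. Every basis function which survives the projections thus has an index product of at least $\prod_kw_{u_k}(\lceil N_k\rceil)\gtrsim N\ell(N)^{-c}$. □

### 2.3. Singular value decomposition

Let $0\neq f\in X_D$ and $\emptyset\ne t\subsetneq D$. We denote by $F_t:X_{t^c}\to X_t$ the integral operator with kernel $f$, and call its rank the *$t$-rank* of $f$. The singular value decomposition reads

$$
f=\sum_\alpha\sqrt{\lambda_t(\alpha)}\;\hat\varphi_t(\alpha)\otimes\hat\psi_t(\alpha),\qquad\lambda_t(1)\ge\lambda_t(2)\ge\dots,
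$$

where $\alpha$ runs only over the indices with $\lambda_t(\alpha)>0$. We need the known decay estimate [8, 13]

$$
\lambda_t(\alpha)\lesssim\alpha^{-4s-1}\ell(\alpha)^c\,\|f\|_{\rm mix}^2 .\tag{2.2}
$$

To verify it, note that $f-(I-\Pi_t(\alpha/4))(I-\Pi_{t^c}(\alpha/4))f$ has $t$-rank at most $\alpha/2$. The best approximation property of the singular value decomposition and Lemma 2.1 give $\frac\alpha2\lambda_t(\alpha)\le\sum_{\alpha'>\alpha/2}\lambda_t(\alpha')\lesssim\alpha^{-4s}\ell(\alpha)^c\|f\|^2_{\rm mix}$.

For $0<\varepsilon<\|f\|$, we set

$$
R_t(\varepsilon):=\min\Big\{R\in\mathbb N:\sum_{\alpha>R}\lambda_t(\alpha)\le\varepsilon^2\Big\}.
$$

Every function within distance $\varepsilon$ of $f$ has $t$-rank at least $R_t(\varepsilon)$.

## 3. Compressed hierarchical tensor decomposition

To treat singular and rotated bases together, we use the following notion.

**Definition 3.1.** Let $\theta\ge1$. Functions $\varphi_t(\alpha)\in X_t$ and $\psi_t(\alpha)\in X_{t^c}$ form a *$\theta$-singular system* of $f$ if $\{\varphi_t(\alpha)\}$ is an orthonormal basis of the closure of the range of $F_t$, if $F_t\psi_t(\alpha)=\sqrt{\lambda_t(\alpha)}\,\varphi_t(\alpha)$, and if all finitely supported sequences $x$ satisfy

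$$
\Big\|\sum_\alpha x_\alpha\psi_t(\alpha)\Big\|^2\le\theta^2\sum_\alpha x_\alpha^2,\qquad
\Big\|F_t^*\sum_\alpha x_\alpha\varphi_t(\alpha)\Big\|^2\le\theta^2\sum_\alpha\lambda_t(\alpha)x_\alpha^2 .\tag{3.1}
$$

The singular functions form such a system with $\theta=1$. By duality, the first inequality is Bessel's inequality $\sum_\alpha(v,\psi_t(\alpha))^2\le\theta^2\|v\|^2$. It remains valid for tensor products of $\{\psi_t(\alpha)\}$ with orthonormal systems.

Let a $\theta$-singular system be given in every vertex $t\ne D$. At the root, we use a dummy index $\alpha_D=1$ and set $\varphi_D(1):=f$ and $\lambda_D(1):=1$. The *core tensor* of a vertex $t$ with children $t_1,\dots,t_m$, $m\geq 0$, is

$$
\beta_t(\alpha_t,i,\alpha_{t_1},\dots,\alpha_{t_m}):=\big(\varphi_t(\alpha_t),\,e_{t^\circ}(i)\otimes\varphi_{t_1}(\alpha_{t_1})\otimes\dots\otimes\varphi_{t_m}(\alpha_{t_m})\big),
$$

where the spatial index $i$ is omitted if $t^\circ=\emptyset$. For singular functions and the inner vertices of a binary tree, these are the cores of [6]. The core of a leaf holds the coefficients of its basis functions.

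The *weighted core* $\sigma_t:=\sqrt{\lambda_t(\alpha_t)}\,\beta_t$ has a more symmetric form. Let $u_1,\dots,u_r$ be the branches of $t$. Let $\xi_k$ stand for $\varphi_{u_k}$ if $u_k$ is a child, for $\psi_t$ if $u_k=t^c$, and for $e_{t^\circ}$ if $u_k=t^\circ$. If we list the indices by branches as $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_r)$, then

$$
\sigma_t(\boldsymbol\alpha)=\big(f,\;\xi_1(\alpha_1)\otimes\dots\otimes\xi_r(\alpha_r)\big).\tag{3.2}
$$

A *pattern* $S=(S_t)_{t\in\mathcal T}$ consists of a finite set of index tuples for each core. We set all other entries to zero and assemble the result from the leaves upwards:

$$
\tilde\varphi_t(\alpha_t):=\sum_{(\alpha_t,i,\alpha_{t_1},\dots,\alpha_{t_m})\in S_t}\beta_t(\alpha_t,i,\alpha_{t_1},\dots,\alpha_{t_m})\;e_{t^\circ}(i)\otimes\bigotimes_{k=1}^m\tilde\varphi_{t_k}(\alpha_{t_k}).\tag{3.3}
$$

Here, $\alpha_t$ is fixed in the sum. The *compressed decomposition* is $f_S:=\tilde\varphi_D(1)$, and its cost is $\sum_t\#S_t$.

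Given ranks $\boldsymbol R=(R_t)$ with $R_D=1$ and $1\le R_t\le\operatorname{rank}F_t$ otherwise, we say that a tuple lies *within the ranks* if each of its bond indices satisfies $\alpha_u\le R_u$. If $S$ contains only such tuples, then $f_S$ has $t$-rank at most $R_t$. Summing in (3.3) over all tuples within the ranks, with unrestricted spatial index, gives the usual truncated decomposition $f_{\boldsymbol R}$.

## 4. Error analysis

We fix the ranks and rewrite (3.3) in terms of operators. Let $\Phi_t:\mathbb R^{R_t}\to X_t$ have the columns $\varphi_t(\alpha)$, and let $W_t$ be the diagonal matrix with entries $\sqrt{\lambda_t(\alpha)}$, $\alpha\le R_t$. The part of $\beta_t$ within the ranks is the matrix of

$$
B_t:=(I\otimes\Phi_{t_1}^*\otimes\dots\otimes\Phi_{t_m}^*)\,\Phi_t ,
$$

and $\|B_t\|\le1$ for $t\ne D$. For a pattern within the ranks, let $\tilde B_t$ result from $B_t$ by deleting the entries outside $S_t$. With

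$$
U_t:=(I\otimes U_{t_1}\otimes\dots\otimes U_{t_m})B_t,\qquad
\tilde U_t:=(I\otimes\tilde U_{t_1}\otimes\dots\otimes\tilde U_{t_m})\tilde B_t,
$$

the only column of $U_D$ is $f_{\boldsymbol R}$, and that of $\tilde U_D$ is $f_S$.

The rank truncation is estimated by the argument of [7], compare also [6, Theorem 4.3].

**Lemma 4.1.** *There holds $\|f-f_{\boldsymbol R}\|^2\le\theta^2\sum_{t\ne D}\sum_{\alpha>R_t}\lambda_t(\alpha)$. In particular, the ranks $R_t=R_t(\varepsilon)$ give $\|f-f_{\boldsymbol R}\|\le\theta\sqrt{2d-2}\,\varepsilon$.*

*Proof.* For $t\ne D$, the operator $P_t=\Phi_t\Phi_t^*$ is an orthogonal projection, and

$$
U_t\Phi_t^*=(I\otimes U_{t_1}\Phi_{t_1}^*\otimes\dots\otimes U_{t_m}\Phi_{t_m}^*)P_t .
$$

By induction, $f_{\boldsymbol R}$ results from $f$ by applying each $P_t$ once, in a suitable order. For an orthogonal projection $P$ and any bounded operator $Q$, Pythagoras' theorem gives $\|(I-PQ)f\|^2\le\|(I-P)f\|^2+\|(I-Q)f\|^2$. Hence, $\|f-f_{\boldsymbol R}\|^2\le\sum_{t\ne D}\|(I-P_t)f\|^2$. Finally, (3.1) yields

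$$
\|(I-P_t)f\|^2=\sum_{\alpha>R_t}\|F_t^*\varphi_t(\alpha)\|^2\le\theta^2\sum_{\alpha>R_t}\lambda_t(\alpha).\qquad\square
$$

Deleting single entries does not act on $f$ as an orthogonal projection, so a separate stability estimate is required.

**Lemma 4.2.** *Assume that $\|\tilde B_t\|\le L$ for all $t\ne D$, where $L\ge1$. Let $\eta_t$ be the $\ell^2$-norm of the entries of $\sigma_t$ which lie within the ranks but outside $S_t$. Then*

$$
\|f_{\boldsymbol R}-f_S\|\le(\theta^2L)^{2d}\sum_{t\in\mathcal T}\eta_t .
$$

*Proof.* Let $u$ be a child of $t$ and $x\in\mathbb R^{R_u}$. By (3.2), contracting $\sigma_t$ with $x$ in the index $\alpha_u$ produces the inner products of $F_u^*\Phi_ux$ with the product system of the other branches. By Bessel's inequality and (3.1), their $\ell^2$-norm is at most $\theta\|F_u^*\Phi_ux\|\le\theta^2\|W_ux\|$. We apply this to each row of an operator $Y:\mathbb R^{R_u}\to X_u$ and obtain, in the Hilbert–Schmidt norm,

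$$
\|(I\otimes\dots\otimes Y\otimes\dots\otimes I)B_tW_t\|_{\rm HS}\le\theta^2\|YW_u\|_{\rm HS}.\tag{4.1}
$$

Let $q_t$ be the number of vertices contained in $t$, including $t$. For $t\neq D$, we have $\|U_t\|\le1$ and $\|\tilde U_t\|\le L^{q_t}$. Moreover,

$$
\begin{aligned}
U_t-\tilde U_t={}&(I\otimes\tilde U_{t_1}\otimes\dots\otimes\tilde U_{t_m})(B_t-\tilde B_t)\\
&+\sum_{k=1}^m\big(I\otimes\tilde U_{t_1}\otimes\dots\otimes\tilde U_{t_{k-1}}\otimes(U_{t_k}-\tilde U_{t_k})\otimes U_{t_{k+1}}\otimes\dots\otimes U_{t_m}\big)B_t .
\end{aligned}
$$

In view of (4.1), the numbers $\Delta_t:=\|(U_t-\tilde U_t)W_t\|_{\rm HS}$ therefore satisfy

$$
\Delta_t\le L^{q_t-1}\eta_t+\theta^2\sum_{k=1}^mL^{q_t-1-q_{t_k}}\Delta_{t_k}.
$$

Induction gives $\Delta_t\le(\theta^2L)^{q_t}\sum_{u\subset t}\eta_u$. The claim is the case $t=D$. □

We now specialize to hyperbolic crosses. For each $t\ne D$, let the indices $\alpha$ of its $\theta$-singular system carry *labels* $\omega_t(\alpha)\in\mathbb N$. A spatial index is its own label. We write $\omega(\alpha_k)$ for the label of the $k$-th index in (3.2). Given levels $J_t\in\mathbb N_0$, we use the pattern

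$$
S_t:=\Big\{\boldsymbol\alpha\text{ within the ranks}:\ \sum_{k=1}^r\lfloor\log_2\omega(\alpha_k)\rfloor\le J_t\Big\}.\tag{4.2}
$$

Its error is governed by the tails

$$
T_t(\boldsymbol a):=\Big(\sum_{\boldsymbol\alpha:\ \omega(\alpha_k)\ge a_k\text{ for all }k}\sigma_t(\boldsymbol\alpha)^2\Big)^{1/2},\qquad\boldsymbol a\in\mathbb N^r .
$$

**Proposition 4.3.** *Let $g_t>0$ be numbers which depend only on $s$ and $\mathcal T$, and assume that*

$$
T_t(\boldsymbol a)\lesssim A^{-1/g_t}\ell(A)^c,\qquad A:=a_1\cdots a_r,\tag{4.3}
$$

*for all $t$ and $\boldsymbol a$. Then, for each $0<\varepsilon<1$, there are levels $J_t$, independent of $f$ and of the ranks, such that the pattern (4.2) satisfies $\|f_{\boldsymbol R}-f_S\|\le\varepsilon$. If, in each vertex $u\ne D$, every label is taken by at most $\mu$ of the indices $\alpha\le R_u$, then*

$$
\#S_t\lesssim\mu^d\,\varepsilon^{-g_t}\ell(1/\varepsilon)^c .
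$$

*Proof.* For $0<\delta<1$, set $J_t=\lceil g_t\log_2(1/\delta)\rceil$ and $J=\max_tJ_t$.

Let $t\ne D$ and split $x\in\mathbb R^{R_t}$ as $x=\sum_jx^{(j)}$, where $x^{(j)}$ collects the indices with $\lfloor\log_2\omega_t(\alpha)\rfloor=j$. By (4.2), there are coordinate projections $Z_j$ such that $\tilde B_tx=\sum_{j=0}^{J_t}Z_jB_tx^{(j)}$. The Cauchy–Schwarz inequality thus gives $\|\tilde B_t\|\le\sqrt{J+1}$.

For every deleted tuple, there is a $\boldsymbol j\in\mathbb N_0^r$ with $j_1+\dots+j_r=J_t+1$ and $\omega(\alpha_k)\ge2^{j_k}$ for all $k$. There are at most $(J+2)^d$ such vectors $\boldsymbol j$, so (4.3) implies $\eta_t\lesssim\delta\,\ell(1/\delta)^c$. By Lemma 4.2, we get $\|f_{\boldsymbol R}-f_S\|\lesssim\delta\,\ell(1/\delta)^c$. The error is therefore at most $\varepsilon$ if $\delta=\varepsilon/(C\ell(1/\varepsilon)^c)$ with a sufficiently large constant $C$.

Finally, at most $2^{J_t}(J_t+1)^d$ tuples of labels are admitted in (4.2), and each of them belongs to at most $\mu^d$ tuples of indices. □

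## 5. Cost complexity

### 5.1. Upper bound in the case of singular bases

The tails of the weighted cores involve projections in several groups of variables at once. The next lemma compares arbitrary projections of this kind with those of Lemma 2.1.

**Lemma 5.1.** *Let $u_1,\dots,u_r$, $r\ge2$, be a partition of $D$, and let $E_k$ and $\Pi_k$ be orthogonal projections on $X_{u_k}$, where $\Pi_k$ has finite rank. Then*

$$
\|E_1\cdots E_rf\|^2\le\Big\|\prod_{k=1}^r(I-\Pi_k)f\Big\|^2+\sum_{k=1}^r\operatorname{rank}(E_k\Pi_k)\,\|E_kF_{u_k}\|^2,
$$

*where the last norm is the operator norm.*

*Proof.* Let $Q_k$ be the orthogonal projection onto the range of $E_k\Pi_k$. Then $E_k':=E_k-Q_k$ is an orthogonal projection. Any $v$ in its range satisfies $(v,\Pi_kw)=(v,E_k\Pi_kw)=0$ for all $w$. Hence, $\|E_1'\cdots E_r'f\|\le\|\prod_k(I-\Pi_k)f\|$. Since

$$
E_1\cdots E_r=E_1'\cdots E_r'+\sum_{k=1}^rE_1'\cdots E_{k-1}'\,Q_k\,E_{k+1}\cdots E_r
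$$

is a sum of mutually orthogonal projections, we have $\|E_1\cdots E_rf\|^2\le\|E_1'\cdots E_r'f\|^2+\sum_k\|Q_kf\|^2$. It remains to note that $\|Q_kf\|^2=\|Q_kE_kF_{u_k}\|^2_{\rm HS}\le\operatorname{rank}(Q_k)\|E_kF_{u_k}\|^2$. □

**Theorem 5.2.** *Let $\|f\|_{\rm mix}\le1$. Form the cores with singular functions and use the labels $\omega_t(\alpha)=\alpha$. Then, with $\gamma_t$ from (2.1) and $A=a_1\cdots a_r$, every vertex satisfies*

$$
T_t(\boldsymbol a)\lesssim A^{-1/\gamma_t}\ell(A)^c.\tag{5.1}
$$

*Consequently, for $0<\varepsilon<\|f\|$, the pattern (4.2) with the ranks $R_t(\varepsilon)$ and with suitable levels, which do not depend on $f$, satisfies*

$$
\|f-f_S\|\le\big(1+\sqrt{2d-2}\big)\varepsilon,\qquad\#S_t\lesssim\varepsilon^{-\gamma_t}\ell(1/\varepsilon)^c\quad\text{for all }t\in\mathcal T.
$$

*Proof.* Let $E_k$ project onto the closed span of $\{\xi_k(\alpha):\alpha\ge a_k\}$. All systems in (3.2) are orthonormal, so $T_t(\boldsymbol a)=\|E_1\cdots E_rf\|$. We set $\delta:=A^{-1/\gamma_t}$ and apply Lemma 5.1 with $\Pi_k=\Pi_{u_k}(N_k)$, where

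$$
N_k:=\begin{cases}\delta^2a_k^{4s+1},&u_k\text{ is a bond branch},\\ a_k,&u_k\text{ is the spatial branch}.\end{cases}
$$

For the spatial branch, $E_k\Pi_k=0$. For a bond branch, $\|E_kF_{u_k}\|^2$ equals $\lambda_{u_k}(a_k)$ or vanishes. By (2.2), its contribution is thus

$$
\operatorname{rank}(E_k\Pi_k)\|E_kF_{u_k}\|^2\lesssim N_k\,a_k^{-4s-1}\ell(A)^c=\delta^2\ell(A)^c.
$$

We next bound $N=\prod_k\max\{1,N_k\}$. Clearly, $N\le A^{4s+1}$. If $t^\circ=\emptyset$, then $A=\delta^{-\gamma_t}$ and (2.1) give

$$
N\ge\delta^{2b_t}A^{4s+1}=\delta^{\,2b_t-(4s+1)/s-2(b_t-2)}=\delta^{-1/s}.
$$

If $t^\circ\ne\emptyset$, we use $\max\{1,N_k\}\ge N_k^{1/(4s+1)}$ for the bond branches and find

$$
N\ge\delta^{2b_t/(4s+1)}A=\delta^{-1/s}.
$$

In both cases, Lemma 2.1 yields $\|\prod_k(I-\Pi_k)f\|\lesssim\delta\,\ell(A)^c$. This proves (5.1). The remaining claims follow from Lemma 4.1 and from Proposition 4.3 with $\mu=1$. □

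On a binary tree, the cost is therefore essentially $R^{3-1/(4s+1)}$ instead of $R^3$, where $R=\varepsilon^{-1/(2s)}$. The same exponent arises for the inner cores and for the leaves.

### 5.2. Lower bound in the case of singular bases

We show that $\gamma_t$ is sharp for each core separately, however many entries are kept in the other cores. The only vertex left out is a root which is the union of two children, whose core can be taken to be diagonal.

**Theorem 5.3.** *Let $t\in\mathcal T$ with $\kappa_t\ge1$. There is an $\varepsilon_0>0$, depending only on $d$ and $s$, such that for each $0<\varepsilon\le\varepsilon_0$ some finite linear combination $f$ of product basis functions with $\|f\|_{\rm mix}\le1$ has the following properties.*

*(i) In every vertex $u\ne D$, the nonzero singular values of $f$ are simple, so the singular functions are unique up to sign.*

*(ii) If the cores are formed with the singular functions, then every pattern $S$ with $\|f-f_S\|\le\varepsilon$ satisfies $\#S_t\gtrsim\varepsilon^{-\gamma_t}$.*

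*Proof.* We start from a function $\delta g$ with few coefficients and add terms which force the singular functions to spread it evenly over many core entries.

*Step 1: The function $g$.* Let $u_1,\dots,u_r$ be the branches of $t$, with $u_1=t^\circ$ if $t^\circ\neq\emptyset$. Let $\mathcal B$ be the set of all $k$ for which $u_k$ is a bond branch. We pick one variable from each branch and call these the *active variables* $y_1,\dots,y_r$. We split the basis into the $r+1$ *families*

$$
e_l^\nu:=e_{(r+1)(l-1)+\nu+1},\qquad l\in\mathbb N,\quad\nu=0,\dots,r .
$$

For $0<\delta\le1$, let $R$ and $K$ be the largest powers of two with $R^{2s}\le\delta^{-1}$ and $K^{4s+1}\le\delta^{-2}$. We define a function $g$ of the active variables, sizes $m_k$, and numbers $\mu_k$ for $k\in\mathcal B$ as follows.

- If $t^\circ\ne\emptyset$, then $r=\kappa_t+1\ge2$. We set $m_1=R^2$, $(m_k,\mu_k)=(K,\delta^2)$ for $k\ge2$, and
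$$g:=R^{-1}\sum_{l=1}^{R^2}e_l^0\otimes e_1^0\otimes\dots\otimes e_1^0 .$$
- If $t^\circ=\emptyset$, then $r=\kappa_t+2\ge3$. We set $(m_k,\mu_k)=(R,\delta^2/R)$ for $k=1,2$, $(m_k,\mu_k)=(K,\delta^2)$ for $k\ge3$, and
$$g:=R^{-1/2}\sum_{l=1}^{R}e_l^0\otimes e_l^0\otimes e_1^0\otimes\dots\otimes e_1^0 .$$

In both cases, we have $\|g\|=1$, $\|\delta g\|_{\rm mix}\lesssim\delta R^{2s}\le1$, and

$$
\mu_km_k^{4s+1}\le1\quad(k\in\mathcal B),\qquad M:=m_1\cdots m_r=R^2K^{\kappa_t}\sim\delta^{-\gamma_t}.\tag{5.2}
$$

Let $Y_k=\operatorname{span}\{e_l^0:l\le m_k\}$. In $Y_1$, we use the basis $\phi_1(\alpha)=e_\alpha^0$. For $k\ge2$, a Walsh–Hadamard matrix provides an orthonormal basis $\{\phi_k(\alpha)\}_{\alpha\le m_k}$ of $Y_k$ with $|(\phi_k(\alpha),e_l^0)|=m_k^{-1/2}$ for all $\alpha,l\le m_k$. The factor $\phi_1(\alpha_1)$ selects the single term $l=\alpha_1$ of $g$, whence

$$
\big|\big(g,\phi_1(\alpha_1)\otimes\dots\otimes\phi_r(\alpha_r)\big)\big|=M^{-1/2}\quad\text{for all }M\text{ tuples }\boldsymbol\alpha.\tag{5.3}
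$$

*Step 2: Prescribing the singular functions.* By the Gram operator of a function in $y_k$ we mean $FF^*$, where $F$ is the integral operator which separates $y_k$ from the other variables. Let $k\in\mathcal B$. The Gram operator $G_k$ of $\delta g$ is $\mu_k$ times an orthogonal projection. This is the projection onto $Y_k$ if $t^\circ=\emptyset$ and $k\le2$, and onto $\operatorname{span}\{e_1^0\}$ otherwise.

With a parameter $z_k\in(0,1)$, we define operators on $Y_k$ by

$$
\Lambda_k\phi_k(\alpha):=\mu_k\Big(1+z_k+\frac\alpha{m_k}\Big)\phi_k(\alpha),\qquad A_k:=\Lambda_k-G_k .
$$

Then $0<A_k\le3\mu_kI$. The eigenvalues of $A_k$ are simple. This is clear if $G_k=\mu_kI$ on $Y_k$. Otherwise, $k\ge2$, and a multiple eigenvalue would have an eigenvector orthogonal to $e_1^0$. This would also be an eigenvector of $\Lambda_k$, but no $\phi_k(\alpha)$ is orthogonal to $e_1^0$.

Reading $k+1$ as $1$ if $k=r$, we set

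$$
h_k:=\sum_{l=1}^{m_k}\big(A_k^{1/2}e_l^0\big)(y_k)\;e_l^k(y_{k+1})\prod_{j\ne k,k+1}e_1^k(y_j),\qquad
f_0:=\delta g+\sum_{k\in\mathcal B}h_k .
$$

We have $\|h_k\|^2=\operatorname{tr}A_k\le3\mu_km_k$, and all index products in $h_k$ are $\lesssim m_k^2$. By (5.2), it follows that $\|f_0\|_{\rm mix}\le C_0$ with a constant $C_0\ge1$ which depends only on $d$ and $s$.

Fix $k\in\mathcal B$. Any two summands of $f_0$ use different families in some variable other than $y_k$. Indeed, $h_j$ and $h_{j'}$ use different families in all variables, while $g$ and $h_j$ do so in all variables except $y_j$. The latter suffices if $r\ge3$, and also if $r=2$, since then $j=k=2$.

Therefore, the Gram operator of $f_0$ in $y_k$ is the sum of the Gram operators of the summands, and it is block diagonal with respect to the families. The block of family $0$ is $G_k+A_k=\Lambda_k$. For $j\in\mathcal B\setminus\{k\}$, the block of family $j$ is a copy of $A_j$ if $k=j+1$, and the number $\operatorname{tr}A_j$ otherwise.

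Each block has simple eigenvalues. They are strictly increasing affine functions of $z_k$ for family $0$, and of $z_j$ for family $j$. By choosing the parameters outside finitely many hyperplanes, we make all nonzero eigenvalues simple for all $k\in\mathcal B$. Up to sign and order, the singular functions of $f_0$ in $y_k$ are then the $\phi_k(\alpha)$ together with functions which do not involve family $0$.

*Step 3: The remaining cores.* We *pad* a function by multiplying it with $e_1$ in all inactive variables under consideration. Let $f_1$ and $g_1$ be the padded versions of $f_0$ and $g$ in $X_D$. Padding changes neither norm. We now consider the decomposition of $f_1$.

The edge between a vertex $u\ne D$ and its parent splits $D$ into $u$ and $u^c$. We call $u^c$ its *far side* if $u\supseteq t$, and $u$ otherwise. The far side is contained in a bond branch of $t$. If it contains no active variable, then its only singular function is $e_1\otimes\dots\otimes e_1$. Otherwise, it contains exactly one active variable $y_k$, $k\in\mathcal B$, and its singular functions are the padded singular functions of $f_0$ in $y_k$, with the same singular values. This proves (i). We may fix the signs in this way, because each bond index occurs in exactly two cores, so that signs cancel in (3.3).

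When (3.3) is multiplied out, each term contains one entry of every weighted core and one factor $\lambda_u(\alpha_u)^{-1/2}$ for every edge. We absorb this factor into the core at the endpoint which is farther from $t$. Such a rescaling commutes with the deletion of entries. The core at $t$ is now $\sigma_t$.

For $u\ne t$, consider the edge which leads from $u$ towards $t$. By (3.2), the rescaled core at $u$ expands the far-side singular functions of this edge in products of the far-side singular functions of the other edges at $u$ and of the basis of $X_{u^\circ}$. By the above description, its nonzero entries form one of the following: a single entry $1$, an identity matrix, or, if $u^\circ$ contains an active variable $y_k$, the coefficient matrix of the singular functions of $f_0$ in $y_k$. Deleting entries in these cores can only remove singular functions or some of their coefficients. Hence, for every pattern,

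$$
(f_1)_S=\sum_{\boldsymbol\alpha\in S_t}\sigma_t(\boldsymbol\alpha)\;\tilde\xi_1(\alpha_1)\otimes\dots\otimes\tilde\xi_r(\alpha_r),\tag{5.4}
$$

where $\tilde\xi_k(\alpha)$ results from $\xi_k(\alpha)$ by setting some, possibly none or all, of its coefficients in the product basis to zero.

*Step 4: Testing with $g_1$.* A term of (5.4) is orthogonal to $g_1$ unless every $\xi_k(\alpha_k)$ is one of the padded functions $\phi_k$. Their products involve only family $0$ in the active variables and are thus orthogonal to the padded $h_j$. For such a term, (5.3) gives $|\sigma_t(\boldsymbol\alpha)|=\delta M^{-1/2}$. The inner product in (5.3) is a single product of coefficients. After the deletion of coefficients, its modulus is therefore either $M^{-1/2}$ or zero. Since $(f_1,g_1)=\delta$, we conclude

$$
\|f_1-(f_1)_S\|\ge\big(f_1-(f_1)_S,\,g_1\big)\ge\delta\Big(1-\frac{\#S_t}{M}\Big).
$$

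Set $\varepsilon_0=1/(2C_0)$, $\delta=2C_0\varepsilon$ and $f=f_1/C_0$. Then $\|f-f_S\|\le\varepsilon$ implies $\#S_t\ge M/2\gtrsim\varepsilon^{-\gamma_t}$. □

**Remark 5.4.** In a compressed decomposition, the retained entries keep their values. For the single core at $t$, adjusting them does not help. Indeed, the weighted core of $f$ has $M$ entries of modulus $2\varepsilon M^{-1/2}$. Every linear combination of at most $M/2$ functions from the orthonormal product system in (3.2) thus has an error of at least $\sqrt2\,\varepsilon$. In particular, best $m$-term approximation in the product basis of the Tucker singular functions has a worst-case cost exponent which grows linearly in $d$.

### 5.3. Cost in the case of rotated bases

The above example works by mixing singular functions whose singular values are close to each other. We now show that undoing such a mixing is enough for every function.

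Fix $\theta>1$ and $t\ne D$. A *cluster* is a nonempty set of the form

$$
\mathcal C=\big\{\alpha:\theta^{-j-1}<\sqrt{\lambda_t(\alpha)}\le\theta^{-j}\big\},\qquad j\in\mathbb Z .
$$

It is a finite set of consecutive integers. We label each index by its position in its cluster, that is, $\omega_t(\alpha):=\alpha-\min\mathcal C+1$. For $i\in\mathbb N$, we define the vectors

$$
v_{2i-1}:=\big[(\hat\varphi_t(\alpha),e_t(i))\big]_{\alpha\in\mathcal C},\qquad
v_{2i}:=\big[\lambda_t(\alpha)^{-1/2}(\hat\psi_t(\alpha),e_{t^c}(i))\big]_{\alpha\in\mathcal C}.
$$

A QR decomposition of the square matrix $V=[v_1,\dots,v_{\#\mathcal C}]$ gives an orthogonal matrix $O\in\mathbb R^{\mathcal C\times\mathcal C}$ for which $O^{\mathsf T}V$ is upper triangular. For $\alpha\in\mathcal C$, we set

$$
\varphi_t(\alpha):=\sum_{\alpha'\in\mathcal C}O_{\alpha'\alpha}\,\hat\varphi_t(\alpha'),\qquad
\psi_t(\alpha):=\sum_{\alpha'\in\mathcal C}\sqrt{\frac{\lambda_t(\alpha)}{\lambda_t(\alpha')}}\;O_{\alpha'\alpha}\,\hat\psi_t(\alpha').\tag{5.5}
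$$

Once the basis $\{e_i\}$ is given, this construction involves neither the smoothness nor the accuracy nor the ranks.

**Lemma 5.5.** *The functions (5.5) form a $\theta$-singular system, and*

$$
(\varphi_t(\alpha),e_t(i))=(\psi_t(\alpha),e_{t^c}(i))=0\quad\text{for all }i<\omega_t(\alpha)/2.\tag{5.6}
$$

*Proof.* The basis property and the identity $F_t\psi_t(\alpha)=\sqrt{\lambda_t(\alpha)}\varphi_t(\alpha)$ follow directly from (5.5). Different clusters give orthogonal contributions to (3.1), so it suffices to consider one cluster. Let $W$ be the diagonal matrix of its singular values, which satisfies $\|W\|\|W^{-1}\|\le\theta$. The two norms on the left-hand sides of (3.1) are

$$
\|W^{-1}OWx\|\le\theta\|x\|\qquad\text{and}\qquad\|WOx\|\le\|WOW^{-1}\|\|Wx\|\le\theta\|Wx\| .
$$

Finally, the column $\alpha$ of $O$ is orthogonal to $v_j$ for all $j<\omega_t(\alpha)$, which gives (5.6). □

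**Theorem 5.6.** *Let $\theta>1$ and $\|f\|_{\rm mix}\le1$. Form the cores with the rotated systems (5.5) and use the positions in the clusters as labels. For every $0<\varepsilon<\|f\|$, the pattern (4.2) with the ranks $R_t(\varepsilon)$ and with suitable levels, which do not depend on $f$, satisfies*

$$
\|f-f_S\|\le\big(1+\theta\sqrt{2d-2}\big)\varepsilon,\qquad\sum_{t\in\mathcal T}\#S_t\lesssim\varepsilon^{-1/s}\ell(1/\varepsilon)^c .
$$

*In every vertex $t\ne D$, the $t$-rank of $f_S$ does not exceed that of any function within distance $\varepsilon$ of $f$.*

*Proof.* If $\omega(\alpha_k)\ge a_k$, then $\xi_k(\alpha_k)$ lies in the range of $I-\Pi_{u_k}(a_k/2)$. This follows from (5.6) for a bond branch and is obvious for the spatial branch. For the tuples which contribute to $T_t(\boldsymbol a)$, we may thus replace $f$ in (3.2) by $\prod_k(I-\Pi_{u_k}(a_k/2))f$. Bessel's inequality and Lemma 2.1 give

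$$
T_t(\boldsymbol a)\le\theta\,\Big\|\prod_{k=1}^r\big(I-\Pi_{u_k}(a_k/2)\big)f\Big\|\lesssim A^{-s}\ell(A)^c .
$$

Hence, (4.3) holds with $g_t=1/s$.

Each label occurs at most once per cluster, so we need to count the clusters which meet $\{1,\dots,R\}$, where $R=R_t(\varepsilon)$. Set $\rho=2s/(4s+1)$, so that $(4s+1)(1-\rho)=2s+1>1$. The minimality of $R$ and (2.2) imply

$$
\varepsilon^2<\sum_{\alpha\ge R}\lambda_t(\alpha)\le\lambda_t(R)^\rho\sum_\alpha\lambda_t(\alpha)^{1-\rho}\lesssim\lambda_t(R)^\rho .
$$

Since $\lambda_t(1)\le1$, the number of these clusters is $\lesssim\ell(1/\varepsilon)$. Proposition 4.3 with $\mu\lesssim\ell(1/\varepsilon)$ and Lemma 4.1 now yield the error and the cost. The last claim holds because $f_S$ has $t$-rank at most $R_t(\varepsilon)$. □

**Remark 5.7.** The exponent $1/s$ cannot be improved by any choice of cores. Consider

$$
f=2\varepsilon N^{-1/2}\sum_{i=1}^Ne_i\otimes e_1\otimes\dots\otimes e_1,\qquad N=\lfloor(2\varepsilon)^{-1/s}\rfloor,\quad\varepsilon\le\tfrac12,
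$$

which satisfies $\|f\|_{\rm mix}\le1$. A tree network with at most $N/2$ nonzero core entries involves at most $N/2$ of the functions $e_i(x_1)$. Its error is therefore at least $\sqrt2\,\varepsilon$.

## 6. Conclusion

We have determined, up to logarithmic factors, how far the hierarchical singular value decomposition of a function of mixed Sobolev smoothness can be compressed by discarding entries. On a binary tree, the worst-case cost is $R^{3-n/(4p+n)}$ with $R=\varepsilon^{-n/(2p)}$. This lies strictly between the cost $R^3$ of full cores and the cost $R^2$ of sparse grids. Rotations within clusters of nearly equal singular values remove the remaining gap on every dimension tree. For the Tucker format, they turn an exponent which grows linearly in $d$ into one which is independent of $d$.

Our estimates concern the number of stored entries and not the work needed to compute them. The constants and the powers of the logarithm depend on $d$, and we have not determined their optimal values.

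## Appendix A. One function for all accuracies

The function in Theorem 5.3 depends on $\varepsilon$. At the price of a logarithmic factor, this can be avoided.

**Corollary A.1.** *Let $\kappa_t\ge1$. There is a function $f$ with $\|f\|_{\rm mix}\le1$, whose nonzero singular values are simple in all vertices $u\neq D$, with the following property. If the cores are formed with the singular functions and $\varepsilon$ is sufficiently small, then every pattern with $\|f-f_S\|\le\varepsilon$ satisfies $\#S_t\gtrsim\varepsilon^{-\gamma_t}\ell(1/\varepsilon)^{-c}$.*

*Proof.* We enumerate the pairs $(\nu,l)\in\mathbb N^2$ by increasing $\nu^2l$. Since $\sum_\nu\nu^{-2}<2$, the position of $(\nu,l)$ satisfies $\iota(\nu,l)\le2\nu^2l$. Let $\mathcal J_\nu$ be the $L^2$-isometry which replaces $e_l$ by $e_{\iota(\nu,l)}$ in every variable. It increases the mixed norm by at most the factor $(2\nu^2)^{ds}$.

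Let $f^\nu$ be the function from Theorem 5.3 for the accuracy $\varepsilon_\nu=2^{-\nu}\varepsilon_0$, and set

$$
f:=\sum_{\nu=1}^\infty a_\nu\,\mathcal J_\nu f^\nu,\qquad\tfrac14\le a_\nu\,\nu\,(2\nu^2)^{ds}\le\tfrac12 .
$$

The summands use disjoint sets of basis functions in every variable. Hence, $\|f\|^2_{\rm mix}\le\frac14\sum_\nu\nu^{-2}<1$, and in every vertex the singular value decomposition of $f$ is the union of those of the summands. We choose the $a_\nu$ successively such that no two singular values in the same vertex coincide. This excludes only finitely many values in each step.

A core entry of $f$ vanishes unless all its indices belong to the same summand. Since adjacent cores share an index, every pattern $S$ induces patterns $S^\nu$ with

$$
f_S=\sum_\nu a_\nu\,\mathcal J_\nu(f^\nu)_{S^\nu},\qquad\#S_t^\nu\le\#S_t .
$$

The errors of the summands are mutually orthogonal. Thus, $\|f-f_S\|\le\varepsilon$ implies $\|f^\nu-(f^\nu)_{S^\nu}\|\le\varepsilon/a_\nu$ for every $\nu$.

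For $\varepsilon\le a_1\varepsilon_1$, let $\nu$ be the largest index with $\varepsilon\le a_\nu\varepsilon_\nu$. Theorem 5.3 gives $\#S_t\gtrsim\varepsilon_\nu^{-\gamma_t}$. Moreover, $\nu\lesssim\ell(1/\varepsilon)$ and

$$
\varepsilon_\nu=2\varepsilon_{\nu+1}<\frac{2\varepsilon}{a_{\nu+1}}\lesssim\varepsilon\,\ell(1/\varepsilon)^{2ds+1},
$$

which proves the claim. □
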